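# On the Shape of Resolvent Paths of Mixed Equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a point $x$ of a Hadamard space. As $\lambda$ varies, the resolvent $J_\lambda x$ of a monotone mixed equilibrium problem traces a path. We ask whether this path can reveal that the problem is not a minimization problem. Suppose that the squared distance from $x$ is locally semiconcave, as it is in Hilbert spaces and on Hadamard manifolds. We first characterize the paths of convex functions by two intrinsic conditions. We then prove that, over any bounded range of $\lambda$, an equilibrium path is the path of a convex function. For a solvable problem, the whole path is the path of a convex function if and only if no interior point sees $x$ and the endpoint at a right angle. Negative curvature rules out such points. Finally, an example in a three-dimensional CAT(0) cube complex shows that semiconcavity cannot be omitted.

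## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, let $F:C\times C\to\mathbb R$ be a bifunction, and let $\Psi:C\to(-\infty,\infty]$ be convex. The mixed equilibrium problem (MEP) asks for $v\in\operatorname{dom}\Psi$ such that
$$F(v,y)+\Psi(y)-\Psi(v)\ge0\qquad\forall y\in C.\tag{1}$$
It is a minimization problem when $F=0$ and an equilibrium problem when $\Psi=0$. Its resolvent at $x\in X$ of order $\lambda>0$ is the point $z=J_\lambda x\in\operatorname{dom}\Psi$ satisfying
$$F(z,y)+\Psi(y)-\Psi(z)+\frac1{2\lambda}\big(d^2(x,y)-d^2(x,z)-d^2(z,y)\big)\ge0\qquad\forall y\in C.\tag{2}$$
For $F=0$, this is the proximal point $\operatorname{prox}_{\lambda\Psi}x$, the minimizer of $\Psi+d^2(x,\cdot)/2\lambda$ (see [1]).

Resolvents of bifunctions in Hadamard spaces were studied by Kimura and Kishi [2], Khatibzadeh and Mohebbi [3], and Kumam and Chaipunya [4]. Their existence is covered by the following result.

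**Theorem 1** ([4, Theorem 5.2]). *Let $\Psi=0$. Suppose that $F$ vanishes on the diagonal and is monotone, convex and lower semicontinuous in its second variable, and upper semicontinuous along geodesics in its first. Then $J_\lambda x$ exists and is unique for all $x\in X$ and $\lambda>0$.*

Izuchukwu et al. [5] extended this theory to the MEP in order to treat minimization and equilibrium problems together. They estimated $d(J_\lambda x,J_\mu x)$ and studied the convergence of the curve $\lambda\mapsto J_\lambda x$. This suggests a question about the curve itself:

*Which paths can $J_\lambda x$ trace, and does the bifunction $F$ produce any that a convex function alone cannot?*

The shape of this path matters in the analysis of Tikhonov regularization, where finite length is a classical hypothesis [6]. Torralba [7] showed that the length can be infinite for a convex function on the plane, and Bolte and Pauwels [8] gave examples of class $C^k$. The analogous question for gradient flows leads to self-contracted curves [9]. Durand-Cartagena and Lemenant [10] answered it for $C^{1,\alpha}$ curves in $\mathbb R^n$ with $\alpha>1/2$. We know of no characterization of resolvent paths, even in the plane.

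We answer the question for the monotone problems of Section 3, assuming that $d^2(x,\cdot)$ is locally semiconcave.

- The paths of convex functions that attain their minimum are exactly the *pointed* radial arcs of locally finite energy (Theorem 2). No smoothness of the arc is assumed.
- Over a bounded range of $\lambda$, the bifunction produces no new path. For the whole path of a solvable problem, a right angle is the only obstruction (Theorem 3).
- In negative curvature, solvable equilibrium problems and solvable minimization problems have exactly the same paths (Theorem 4).

Without semiconcavity, even the statement for bounded $\lambda$ fails (Theorem 5).

Our convex function is a supremum of supporting functions, as in the constructions of Rockafellar [11] and Afriat [12]. The difficulty is that the data are not cyclically monotone, so the parameter has to be changed. We obtain the new parameter from the Hardy–Littlewood maximal function of the speed of the path.

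Section 2 contains the geometric preliminaries, and Section 3 the properties of paths that hold in every Hadamard space. Sections 4 and 5 treat minimization problems and mixed equilibrium problems, respectively. Section 6 gives examples.

## 2. Preliminaries

### 2.1. Geometry of Hadamard Spaces

Throughout, $X$ is a Hadamard space, $x\in X$ is fixed, and
$$q(y)=\tfrac12d^2(x,y).$$
We use the following standard facts [1, 13].

- The distance to a nonempty closed convex set is convex, and the metric projection onto the set is nonexpansive.
- For every unit-speed geodesic $\xi$ and every point $z$, the function $t\mapsto d^2(z,\xi(t))-t^2$ is convex.
- Geodesics depend continuously on their endpoints, and $d((1-t)z\oplus ty,(1-t)z\oplus tw)\le t\,d(y,w)$.
- At $z\ne x$, the right derivative of $q$ along the unit-speed geodesic towards $y$ is $-d(x,z)\cos\angle_z(x,y)$, where $\angle$ is the Alexandrov angle.

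**Definition 1.** We say that *condition (S)* holds if every point of $X$ has a neighbourhood $U$ and a constant $\kappa$ such that $t\mapsto q(\xi(t))-\kappa t^2$ is concave for every unit-speed geodesic $\xi$ in $U$. We call $X$ *negatively curved* if every point is the centre of a ball that is CAT($k$) for some $k<0$.

Condition (S) holds in Hilbert spaces, on all finite-dimensional Hadamard manifolds, and in the Hilbert ball. The Hilbert ball and Hadamard manifolds of negative sectional curvature are negatively curved.

### 2.2. Radial Arcs

**Definition 2.** A *radial arc* is a continuous curve $\gamma:[s_0,s_1]\to X$, with $s_0<s_1$, such that $q(\gamma_s)=s$ for all $s$. We identify it with its image. Let $H_s$ be the closed convex hull of $\gamma([s,s_1])$.

(i) The arc has *locally finite energy* if, on each compact subinterval of $(s_0,s_1)$, it is absolutely continuous and its metric speed $|\dot\gamma|$ belongs to $L^2$.

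(ii) The arc is *pointed* if, for each compact interval $I\subset(s_0,s_1)$ and each $M>0$, there is $\rho>0$ such that
$$q(y)-s\ge M\,d^2(y,\gamma_s)\qquad\text{whenever } s\in I,\ y\in H_s,\ d(y,\gamma_s)\le\rho.\tag{3}$$

Thus a pointed arc has $\gamma_s$ as the nearest point of $H_s$ to $x$, and $H_s$ is sharper there than any paraboloid. For an arc of locally finite energy, the Cauchy–Schwarz inequality gives
$$d^2(\gamma_s,\gamma_t)\le|t-s|\,\Big|\int_s^t|\dot\gamma|^2\Big|=o(|t-s|)\quad\text{as }t\to s,\tag{4}$$
uniformly for $s$ in compact subintervals of $(s_0,s_1)$.

**Lemma 1.** *Let $\gamma$ be a radial arc of locally finite energy. Suppose that for each compact interval $I\subset(s_0,s_1)$ there are $\theta>0$ and convex lower semicontinuous functions $f_s:X\to(-\infty,\infty]$, $s\in I$, with*
$$f_s\ge s-q,\qquad f_s(\gamma_t)\le-\theta(t-s)\quad(s\le t\le s_1).\tag{5}$$
*Then $\gamma$ is pointed.*

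*Proof.* Fix $I$ and $M$. By (4), there is $\delta>0$ such that $Md^2(\gamma_s,\gamma_t)\le\theta(t-s)$ for $s\in I$ and $0\le t-s\le\delta$. Choose $\rho>0$ with $2M\rho\operatorname{diam}\gamma\le\theta\delta$.

Put $\psi(r)=Mr^2$ for $0\le r\le\rho$ and $\psi(r)=M\rho(2r-\rho)$ for $r\ge\rho$. This function is convex and nondecreasing, and $\psi(r)\le\min\{Mr^2,2M\rho r\}$. Hence the convex lower semicontinuous function $f_s+\psi(d(\gamma_s,\cdot))$ is nonpositive on $\gamma([s,s_1])$, and therefore on $H_s$. On $H_s$ we obtain $q-s\ge-f_s\ge\psi(d(\gamma_s,\cdot))$, which gives (3). ∎

## 3. Fundamental Properties of Resolvent Paths

From now on, every MEP is assumed to satisfy the following conditions.

(H1) $F(y,y)=0$ and $F(y,w)+F(w,y)\le0$ for all $y,w\in C$.

(H2) $F(y,\cdot)$ is convex and lower semicontinuous for each $y\in C$.

(H3) $\Psi$ is proper, convex and lower semicontinuous.

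(H4) $z_\lambda:=J_\lambda x$ exists for every $\lambda>0$.

Condition (H4) is automatic if $F=0$. It also holds if $\Psi$ is real-valued and $F$ is upper semicontinuous in its first variable, by Theorem 1 applied to $F(y,w)+\Psi(w)-\Psi(y)$.

**Definition 3.** For $0<\Lambda\le\infty$, the *path* $\Gamma_\Lambda$ is the closure of $\{z_\lambda:0<\lambda<\Lambda\}$. We use $\Lambda=\infty$ only when (1) has a solution. A *proximal path* is the path $\Gamma_\infty$ of a problem with $F=0$, that is, of a proper convex lower semicontinuous function that attains its minimum.

A single point is the proximal path of its indicator function. We disregard this trivial case.

**Lemma 2.** *Every path $\Gamma_\Lambda$ is a radial arc $\gamma:[s_0,s_1]\to X$ of locally finite energy. There is an increasing function $\lambda(\cdot)$ with $\gamma_s=z_{\lambda(s)}$ for $s_0<s<s_1$. Put $\lambda(s_1)=\Lambda$, with $1/\infty=0$. Then, for each $s\in(s_0,s_1)$, there is a convex lower semicontinuous function $g_s$ such that*
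$$g_s\ge s-q,\qquad g_s(\gamma_t)\le-\frac{\lambda(s)}{\lambda(t)}(t-s)\quad(s\le t\le s_1).\tag{6}$$

*Proof.* Let $G_\lambda=\lambda\big(F(z_\lambda,\cdot)+\Psi-\Psi(z_\lambda)\big)$ on $C$, and let $G_\lambda=\infty$ elsewhere. By (2),
$$G_\lambda\ge q(z_\lambda)-q+\tfrac12d^2(z_\lambda,\cdot).$$
By (H1), $G_\lambda(z_\mu)/\lambda+G_\mu(z_\lambda)/\mu\le0$. Writing $\Delta=q(z_\mu)-q(z_\lambda)$ and $d=d(z_\lambda,z_\mu)$, we get
$$-\Delta+\tfrac12d^2\le G_\lambda(z_\mu)\le-\frac\lambda\mu\big(\Delta+\tfrac12d^2\big).\tag{7}$$
For $\lambda<\mu$, it follows that $\Delta\ge0$ and
$$d^2\le2\,\frac{\mu-\lambda}{\mu+\lambda}\,\Delta\le\min\{2,\log(\mu/\lambda)\}\,\Delta.\tag{8}$$
The first inequality in (8) is also a special case of [5, Lemma 6].

Thus $q(z_\lambda)$ is nondecreasing and $z_\lambda$ is continuous in $\lambda$. If $v$ solves (1), then $G_\lambda(v)\le0$, so $q(z_\lambda)\le q(v)$. In every case, therefore, the values $q(z_\lambda)$ with $0<\lambda<\Lambda$ fill a bounded interval, with endpoints $s_0$ and $s_1$. Since $d^2\le2\Delta$, the point $z_\lambda$ is a uniformly continuous function of $s=q(z_\lambda)$. This function extends to a radial arc with image $\Gamma_\Lambda$.

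For $s_0<s<s_1$, choose $\lambda(s)$ with $q(z_{\lambda(s)})=s$. By (8),
$$d^2(\gamma_s,\gamma_t)\le(t-s)\big(\log\lambda(t)-\log\lambda(s)\big).$$
The Cauchy–Schwarz inequality gives local absolute continuity. Moreover, $|\dot\gamma|^2\le(\log\lambda)'$ almost everywhere, and the derivative of a monotone function is locally integrable.

Finally, put $g_s=G_{\lambda(s)}$. Then (6) follows from (7), using lower semicontinuity at $t=s_1$. ∎

**Lemma 3.** *If $\Lambda<\infty$ or $F=0$, then $\Gamma_\Lambda$ is pointed.*

*Proof.* We apply Lemma 1 with $f_s=g_s$. If $\Lambda<\infty$, take $\theta=\lambda(\min I)/\Lambda$.

If $F=0$, choose $s_2\in(\max I,s_1)$. For $t\le s_2$, (6) gives (5) with $\theta=\lambda(\min I)/\lambda(s_2)$. It also shows that $\Psi(\gamma_t)$ is nonincreasing in $t$. Hence, for $t\ge s_2$,
$$g_s(\gamma_t)\le g_s(\gamma_{s_2})\le-\theta(s_2-\max I).$$
After decreasing $\theta$, we have (5) for all $t\in[s,s_1]$. ∎

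## 4. Paths of Minimization Problems

### 4.1. Supporting Functions

Assume (S), and let $Z\subset X$ be compact. By compactness, there are $\kappa\ge1$ and $\rho_0>0$ such that the concavity in Definition 1 holds, with this $\kappa$, in each closed ball $\bar B(z,\rho_0)$ with $z\in Z$. The next lemma provides a substitute for the affine functions of a Hilbert space.

**Lemma 4.** *For each $\rho\in(0,\rho_0]$ there are constants $K,L>0$ with the following property. Let $z\in Z$, and let $H\ni z$ be a closed convex set such that*
$$q(y)-q(z)\ge(\kappa+1)d^2(y,z)\qquad\forall y\in H\cap\bar B(z,\rho).\tag{9}$$
*Then there is a convex $L$-Lipschitz function $h:X\to\mathbb R$ such that*

(i) *$q(z)-q\le h\le q(z)-q+Kd^2(z,\cdot)$ on $X$;*

(ii) *$h\le-\min\{d^2(z,\cdot),\rho^2/4\}$ on $H$.*

*Proof.* On $B=\bar B(z,\rho)$, the function
$$\ell=q(z)-q+\kappa d^2(z,\cdot)$$
is convex and $L_0$-Lipschitz, with $L_0$ independent of $z\in Z$. By (9), $\ell\le-d^2(z,\cdot)$ on $H\cap B$. Put $L=L_0+2\rho$ and
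$$m=L\,d(\cdot,H)-\rho^2/4.$$

If $y\in B$, its projection $y'$ onto $H$ lies in $B$. Therefore
$$\ell(y)\le-d^2(z,y')+L_0d(y,y')\le-d^2(z,y)+L\,d(y,H).$$
In particular, $\ell(y)\le m(y)$ when $\rho/2\le d(z,y)\le\rho$.

Define $h=\max\{\ell,m\}$ on $B$ and $h=m$ outside $B$. Then $h=m$ wherever $d(z,\cdot)>\rho/2$. Hence $h$ is locally convex and locally $L$-Lipschitz, so it has both properties globally. Assertion (ii) follows from the bounds for $\ell$ and $m$ on $H$.

Let $r=d(z,y)$. If $r\le\rho^2/(8L)$, then $m(y)\le Lr-\rho^2/4\le-Lr\le\ell(y)$, so
$$h(y)+q(y)=q(z)+\kappa r^2.$$
Thus $z$ is a local, and hence global, minimizer of the convex function $h+q$. For larger $r$, we have $h(y)+q(y)-q(z)\le(L+d(x,z))r+r^2/2$. This proves (i) with a constant $K$ independent of $z$ and $H$. ∎

### 4.2. The Characterization

**Theorem 2.** *Assume (S). The proximal paths are exactly the pointed radial arcs of locally finite energy. For each such arc $\gamma$, there are a proper convex lower semicontinuous function $\Phi$, minimized at $\gamma_{s_1}$, and an increasing homeomorphism $u:(s_0,s_1)\to\mathbb R$ such that*
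$$\gamma_s=\operatorname{prox}_{e^{u(s)}\Phi}\,x\qquad(s_0<s<s_1).\tag{10}$$

*Proof.* Necessity follows from Lemmas 2 and 3.

For sufficiency, write $(s_0,s_1)$ as a union of consecutive nondegenerate compact intervals $I_j$, $j\in\mathbb Z$. Assign each $s$ to one interval containing it. Apply Lemma 4 with $Z=\gamma([s_0,s_1])$, $z=\gamma_s$ and $H=H_s$. Pointedness gives (9) with a radius that depends only on $j$. We obtain functions $h_s$ whose constants $K,L,\rho$ depend only on $j$.

We shall construct $u$ so that
$$h_s(\gamma_t)\le-\int_s^te^{u(s)-u(\sigma)}\,d\sigma\qquad\forall s,t\in(s_0,s_1).\tag{11}$$

*Step 1: nearby parameters.* Fix $j$. Choose $\delta>0$ so small that the closed $\delta$-neighbourhood $I'$ of $I_j$ lies in $I_{j-1}\cup I_j\cup I_{j+1}$, and so that $4K\int_T|\dot\gamma|^2\le1$ for every interval $T\subset I'$ of length at most $\delta$. Let $v=|\dot\gamma|\mathbf 1_{I'}$, and let
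$$v^*(\sigma)=\sup_{T\ni\sigma}\frac1{|T|}\int_Tv,$$
where $T$ runs over bounded nondegenerate intervals. By the Hardy–Littlewood maximal theorem [14], $v^*\in L^2(\mathbb R)$. Therefore
$$w_j=\big(4K(v^*)^2+N\big)\mathbf 1_{I'}$$
is integrable. The constant $N>0$ will be chosen in Step 2.

Suppose that $u$ is locally absolutely continuous with $u'\ge w_j$. Let $s$ be assigned to $I_j$, and let $0<\Delta:=|t-s|\le\delta$. Denote by $\bar v$ the mean of $v$ between $s$ and $t$, and put $b=4K\bar v^2$. Then $u'\ge b$ between $s$ and $t$. Also $d(\gamma_s,\gamma_t)\le\bar v\Delta$, and $b\Delta\le1$ by the Cauchy–Schwarz inequality.

We use $e^{-r}\le1-r/2$ for $0\le r\le1$ if $t>s$, and $e^r\ge1+r$ if $t<s$. In both cases,
$$-\int_s^te^{u(s)-u(\sigma)}d\sigma\ \ge\ s-t+\frac{b\Delta^2}4\ \ge\ s-t+Kd^2(\gamma_s,\gamma_t).$$
Lemma 4(i) now gives (11).

*Step 2: distant parameters.* If $t>s+\delta$, the right side of (11) is at least
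$$-1/N-(s_1-s_0)e^{-N\delta}.$$
The left side is bounded above by a negative constant, by Lemma 4(ii) and because $d(\gamma_s,\gamma_t)$ is bounded away from zero.

If $t<s-\delta$, the right side is at least $N\delta^2/2$, while the left side is at most $L\operatorname{diam}\gamma$.

Thus, for $N$ large enough, $u'\ge w_j$ implies (11) for every $s$ assigned to $I_j$ and every $t$.

*Step 3: the convex function.* Let $u$ be a primitive of
$$\sum_jw_j(\sigma)+\frac1{(\sigma-s_0)(s_1-\sigma)}.$$
The sum is locally finite. Hence $u$ is an increasing homeomorphism onto $\mathbb R$, and it satisfies (11). Put
$$a(s)=e^{-u(s)},\qquad c(s)=\int_s^{s_1}a,\qquad\Phi=\sup_{s_0<s<s_1}\big(c(s)+a(s)h_s\big).$$
The function $\Phi$ is convex and lower semicontinuous. Inequality (11) says that $c(s)+a(s)h_s(\gamma_t)\le c(t)$, and equality holds when $s=t$. Hence $\Phi(\gamma_t)=c(t)$.

By Lemma 4(i),
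$$\Phi(y)+a(s)q(y)\ge c(s)+a(s)s=\Phi(\gamma_s)+a(s)q(\gamma_s)\qquad\forall y\in X.$$
This is (10). Letting $s\to s_1$ gives $\Phi\ge0$, and lower semicontinuity gives $\Phi(\gamma_{s_1})=0$. ∎

In a Hilbert space, pointedness reduces to a test on pairs of points. The same test describes the path of a maximal monotone operator $A$, by which we mean the closure of $\{(\mathrm{Id}+\lambda A)^{-1}x:\lambda>0\}$.

**Corollary 1.** *Let $\gamma$ be a radial arc in a real Hilbert space, and consider the condition*
$$\langle\gamma_s-x,\gamma_t-\gamma_s\rangle>0.\tag{12}$$

(i) *The arc is a proximal path if and only if it has locally finite energy and (12) holds for $s_0<s<t\le s_1$.*

(ii) *The arc is the path of a maximal monotone operator if and only if it has locally finite energy and (12) holds for $s_0<s<t<s_1$.*

*Proof.* Put $R(s,t)=\|\gamma_t-\gamma_s\|^2/(2(t-s))$. The left side of (12) equals $(t-s)(1-R(s,t))$.

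(i) Applying (3) with $M=1$ on the segment $[\gamma_s,\gamma_t]$ gives (12). Conversely, the affine functions $f_s=\langle x-\gamma_s,\cdot-\gamma_s\rangle$ satisfy (5), by (4), (12) and compactness. Lemma 1 and Theorem 2 apply.

(ii) The pairs $(\gamma_s,e^{-u(s)}(x-\gamma_s))$ form a monotone set exactly when
$$R(s,t)\le\tanh\frac{u(t)-u(s)}2\qquad(s_0<s<t<s_1).\tag{13}$$
This is the first inequality in (8), so necessity follows as in Lemma 2.

For sufficiency, use the intervals $I_j$ above. On $I_j\cup I_{j+1}$ we have $\sup R<1$. Hence $2\operatorname{artanh}R(s,t)\le C_j\int_s^t|\dot\gamma|^2$ there, for some constant $C_j$. For $j\ge i+2$, the function $2\operatorname{artanh}R$ has a finite maximum $b_{ij}$ on $I_i\times I_j$.

Choose a locally absolutely continuous, strictly increasing $u$ with $u'\ge C_j|\dot\gamma|^2$ on each $I_j\cup I_{j+1}$. We may also require that its increment on $I_k$ exceed $1$ and every $b_{ij}$ with $|i|,|j|\le|k|+1$. Then $u$ maps onto $\mathbb R$ and (13) holds: for $j\ge i+2$, use $k=j-1$ if $|j|\ge|i|$, and $k=i+1$ otherwise. Any maximal monotone extension of the resulting set has path $\gamma$. ∎

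## 5. Paths of Mixed Equilibrium Problems

### 5.1. Comparison with Proximal Paths

For a solvable MEP, let $p=\gamma_{s_1}=\lim_{\lambda\to\infty}J_\lambda x$ be the endpoint of $\Gamma_\infty$. By (6), $g_s\le0$ on $[\gamma_s,p]$, so $q\ge s$ on this segment. Consequently,
$$\angle_{\gamma_s}(x,p)\ge\pi/2\qquad(s_0<s<s_1).\tag{14}$$

**Theorem 3.** *Assume (S), and consider an MEP satisfying (H1)–(H4).*

(i) *For every $\Lambda<\infty$, the path $\Gamma_\Lambda$ is a proximal path.*

(ii) *If the MEP is solvable, then $\Gamma_\infty$ is a proximal path if and only if (14) is strict for every $s\in(s_0,s_1)$.*

*Proof.* Part (i) follows from Lemmas 2 and 3 and Theorem 2.

For (ii), take $\kappa$ and $\rho_0$ as in Section 4.1, with $Z=\Gamma_\infty$. Let $\xi_s$ be the unit-speed geodesic from $\gamma_s$ to $p$, and put
$$\beta(s)=-d(x,\gamma_s)\cos\angle_{\gamma_s}(x,p).$$
Convexity and semiconcavity give
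$$\tau\beta(s)\le q(\xi_s(\tau))-s\le\tau\beta(s)+\kappa\tau^2\qquad\big(0\le\tau\le\min\{\rho_0,d(\gamma_s,p)\}\big).\tag{15}$$
If $\beta(s)=0$ for some $s$, then (3) fails for $M>\kappa$. In that case $\Gamma_\infty$ is not a proximal path.

Suppose that $\beta>0$, and fix a compact interval $I\subset(s_0,s_1)$. By (15), $\beta$ is a uniform limit on $I$ of the continuous functions $(q(\xi_s(\tau))-s)/\tau$. It therefore has a positive minimum on $I$. Hence the segments $H=[\gamma_s,p]$, $s\in I$, satisfy (9) with a common radius $\rho$.

Let $k_s$ be the corresponding functions from Lemma 4. By Lemma 4(i) and (8),
$$k_s(\gamma_t)\le2K(t-s)\qquad(t\ge s).$$
By Lemma 4(ii), there is $\eta>0$ with $k_s(p)\le-2\eta$ for all $s\in I$. Since the $k_s$ are $L$-Lipschitz, there is $s_2\in(\max I,s_1)$ such that $k_s(\gamma_t)\le-\eta$ for $t\ge s_2$.

Put $\theta_0=\lambda(\min I)/\lambda(s_2)$ and $f_s=(1-\varepsilon)g_s+\varepsilon k_s$, where $0<\varepsilon<1$. Then $f_s\ge s-q$, and (6) gives
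$$f_s(\gamma_t)\le\begin{cases}-\big((1-\varepsilon)\theta_0-2K\varepsilon\big)(t-s),&s\le t\le s_2,\\[2pt]-\varepsilon\eta,&s_2\le t\le s_1.\end{cases}$$
For small $\varepsilon$, this yields (5). Lemma 1 and Theorem 2 complete the proof. ∎

**Remark 1.** Whenever Theorem 3 gives a proximal path, (10) shows that $J_\lambda x=\operatorname{prox}_{\tau(\lambda)\Phi}x$ at all its interior points. The change of parameter $\tau(\lambda)=\exp u(q(J_\lambda x))$ is continuous and nondecreasing. Both $\Phi$ and $\tau$ depend on $x$.

### 5.2. Negatively Curved Spaces

**Lemma 5.** *If $X$ is negatively curved, then (14) is strict for every solvable MEP.*

*Proof.* Suppose that equality holds at $z=\gamma_s$. Write $g=g_s$ and $r=d(x,z)$.

For $y\in X$ and $w\in[z,p]$, let $y_\tau=(1-\tau)z\oplus\tau y$ and $w_\tau=(1-\tau)z\oplus\tau w$. The right angle gives $q(w_\tau)=s+o(\tau)$ as $\tau\downarrow0$. Therefore
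$$\tau g(y)\ge g(y_\tau)\ge s-q(y_\tau)\ge-r\tau\,d(y,w)-o(\tau),$$
and so
$$g(y)\ge-r\,d(y,[z,p]).\tag{16}$$

Choose a CAT($k$) ball $U$ centred at $z$, with $k<0$. Let $\Sigma\subset U$ be an initial segment of $[z,p]$, of length $2l>0$. Recall that $g\le0$ on $\Sigma$. Put
$$Q=\sup\Big\{\frac{-g(y)}{d(y,\Sigma)}:y\in U,\ g(y)<0\Big\}.$$
By (16), the denominators are positive and $Q\le r$. For $s<t<s_1$, (6) and convexity show that $g<0$ on $(z,\gamma_t]$. Thus $0<Q<\infty$.

Take $y\in U$ with $g(y)<0$. Let $w$ be its projection onto $\Sigma$, and let $b$ be an endpoint of $\Sigma$ with $d(w,b)\ge l$. Put $v_\tau=(1-\tau)w\oplus\tau y$, and let $m_\tau$ be the midpoint of $[v_\tau,b]$. By convexity,
$$g(m_\tau)\le\tfrac\tau2\,g(y).$$

Compare the triangle $v_\tau wb$ with a triangle in the plane of curvature $k$. For small $\tau$, the perpendicular from the comparison point of $m_\tau$ meets the side corresponding to $[w,b]$. The hyperbolic law of sines then gives
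$$d(m_\tau,\Sigma)\le\frac{(1+o(1))\,\tau\,d(y,w)}{2\cosh(\sqrt{-k}\,l/2)}.$$
Letting $\tau\downarrow0$ and taking the supremum over $y$, we obtain $Q\ge Q\cosh(\sqrt{-k}\,l/2)$. This is impossible. ∎

**Theorem 4.** *Let $X$ be negatively curved and satisfy (S). For example, $X$ may be a Hadamard manifold of negative sectional curvature or the Hilbert ball. For a radial arc $\gamma$, the following are equivalent:*

(i) *$\gamma$ is the path $\Gamma_\infty$ of a solvable MEP satisfying (H1)–(H4);*

(ii) *$\gamma$ is a proximal path;*

(iii) *$\gamma$ is pointed and has locally finite energy.*

*Proof.* Lemma 5 and Theorem 3(ii) give (i)⇒(ii), and taking $F=0$ gives the converse. Theorem 2 gives (ii)⇔(iii). ∎

## 6. Examples

### 6.1. Two Planar Paths

**Example 1.** In $X=C=\mathbb C$, let $F(y,w)=\langle iy,w-y\rangle$, $\Psi=0$ and $x\ne0$. Then $J_\lambda x=x/(1+i\lambda)$ traces a semicircle with diameter $[x,0]$. By Theorem 3, every proper initial arc of this semicircle is a proximal path, but the whole semicircle is not.

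The change of parameter cannot be avoided, even for three points. If $z_\lambda=\operatorname{prox}_{\lambda\Phi}x$ for three values of $\lambda$, then
$$\Phi(z_\mu)-\Phi(z_\lambda)\ge\langle iz_\lambda,z_\mu\rangle$$
for these values. The right side is skew-symmetric, so equality holds. Summing around the three points shows that their triangle has zero area, which is false.

**Example 2.** Let $x=0\in\mathbb C$, and let $\vartheta:[0,1]\to\mathbb R$ belong to $H^1_{\rm loc}(0,1)$ and satisfy $|\vartheta(r')-\vartheta(r)|^2\le|r'-r|$. For $0<r<r'\le1$,
$$|r'e^{i\vartheta(r')}-re^{i\vartheta(r)}|^2\le(r'-r)^2+r(r'-r)<r'^2-r^2.$$
By Corollary 1, the curve $r\mapsto re^{i\vartheta(r)}$ is a proximal path. A small multiple of $(1-r)\sin\frac1{1-r}$ is an admissible $\vartheta$ of unbounded variation. This recovers the existence of paths of infinite length [7].

### 6.2. A Singular Space

We use the following form of the Debrunner–Flor extension theorem [15] (see also [16, Chapter 21]): a monotone subset of $\mathbb R^n\times\mathbb R^n$ with bounded range extends to a maximal monotone operator with bounded range and domain $\mathbb R^n$.

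**Theorem 5.** *There are a three-dimensional CAT(0) cube complex $X$, a point $x\in X$, and a solvable MEP satisfying (H1)–(H4) such that no proximal path contains $\{J_\lambda x:\frac12\le\lambda\le1\}$. Moreover, $\Psi=0$ and $F$ is upper semicontinuous.*

*Proof.* Attach a unit segment to $\mathbb R^2$ at the origin, and let $X$ be the product of this space with $\mathbb R$. Let $x$ be the free end of the segment, at height $0$, and let $C=\mathbb R^2\times\mathbb R$. For $y=(\eta,\zeta)\in C$,
$$q(y)=\tfrac12+|\eta|+\tfrac12|y|^2.$$

*Step 1: the arc.* Fix a small $\varepsilon>0$. For $|\sigma|\le\varepsilon$, put
$$(m_\sigma,\theta_\sigma)=\begin{cases}\big(|\sigma|,\ \tfrac12|\sigma|^{1/6}\big),&\sigma\le0,\\ \big(\sigma^{2/3},\ 0\big),&\sigma>0,\end{cases}\qquad e_\sigma=(\cos\theta_\sigma,\sin\theta_\sigma),$$
$$y_\sigma=\Big(m_\sigma e_\sigma,\ \sqrt{2+2\sigma-(1+m_\sigma)^2}\Big),\qquad v_\sigma=(e_\sigma,0)+y_\sigma.$$
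Then $q(y_\sigma)=1+\sigma$, and $|\dot y_\sigma|=O(|\sigma|^{-1/3})$ is square integrable. The vector $v_\sigma$ is a subgradient of $q|_C$ at $y_\sigma$, and it is the gradient if $\sigma\ne0$. A direct calculation gives
$$D(\sigma,\tau):=\tau-\sigma-\langle v_\sigma,y_\tau-y_\sigma\rangle=m_\tau\big(1-\cos(\theta_\tau-\theta_\sigma)\big)+\tfrac12|y_\tau-y_\sigma|^2.\tag{17}$$

Let $j(\sigma)=-\theta_\sigma$ for $\sigma\le0$ and $j(\sigma)=1/4$ for $\sigma>0$. We claim that, for $\sigma<\tau$,
$$\tfrac12(m_\sigma+m_\tau)(\theta_\sigma-\theta_\tau)^2\le(\tau-\sigma)\big(j(\tau)-j(\sigma)\big).$$
If $\tau\le0$, this follows from $|\sigma|(\theta_\sigma-\theta_\tau)\le\tau-\sigma$. If $\sigma\le0<\tau$, the left side is
$$\tfrac18\big(|\sigma|+\tau^{2/3}\big)|\sigma|^{1/3}\le\tfrac14(\tau-\sigma).$$
If $\sigma>0$, the left side vanishes.

Set $E(\sigma)=j(\sigma)-j(-\varepsilon)+\int_{-\varepsilon}^\sigma|\dot y|^2$. The claim and the Cauchy–Schwarz inequality yield
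$$D(\sigma,\tau)+D(\tau,\sigma)\le(\tau-\sigma)\big(E(\tau)-E(\sigma)\big).\tag{18}$$
For small $\varepsilon$ we have $0\le E\le1/2$.

*Step 2: the equilibrium problem.* Put $a_\sigma=2-2E(\sigma)\in[1,2]$. By (18), for $\sigma<\tau$,
$$\langle a_\sigma v_\sigma-a_\tau v_\tau,\,y_\tau-y_\sigma\rangle=(a_\sigma-a_\tau)(\tau-\sigma)-a_\sigma D(\sigma,\tau)-a_\tau D(\tau,\sigma)\ge0.$$
Thus the pairs $(y_\sigma,-a_\sigma v_\sigma)$ form a monotone set. Let $y_*=(0,0,2)$. Since $\langle v_\sigma,y_*-y_\sigma\rangle\to1$ as $\sigma\to0$, the set remains monotone when we add $(y_*,0)$, provided $\varepsilon$ is small.

Extend it to a maximal monotone operator $A$ on $\mathbb R^3$ with full domain and bounded range, and define
$$F(y,w)=\max_{v\in Ay}\langle v,w-y\rangle,\qquad\Psi=0.$$
Conditions (H1)–(H3) hold. Since $A$ has closed graph and bounded range, $F$ is upper semicontinuous, so Theorem 1 gives (H4). The point $y_*$ is a solution. For $w\in C$,
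$$F(y_\sigma,w)\ge-a_\sigma\langle v_\sigma,w-y_\sigma\rangle\ge a_\sigma\big(q(y_\sigma)-q(w)+\tfrac12|w-y_\sigma|^2\big).$$
Hence $y_\sigma=J_{1/a_\sigma}x$, with $1/a_\sigma\in[\frac12,1]$.

*Step 3: the obstruction.* Suppose that the proximal path of some $\Phi$ contains every $y_\sigma$. For $|\sigma|<\varepsilon$, the point $y_\sigma$ is interior to this path. It therefore minimizes $\Phi+b_\sigma q$ for some $b_\sigma>0$, and $b_\sigma$ decreases with $\sigma$. Put $b_*=\lim_{\sigma\uparrow0}b_\sigma>0$.

For $-\varepsilon<-\alpha<\sigma<0<\tau<\varepsilon$, minimality gives
$$\Phi(y_\tau)\le\Phi(y_\sigma)\le\Phi(y_{-\alpha})-b_\sigma(\sigma+\alpha).$$
Letting $\sigma\uparrow0$, we get $\Phi(y_\tau)-\Phi(y_{-\alpha})\le-b_*\alpha$.

On the other hand, $q|_C$ is differentiable at $y_{-\alpha}$, so $-b_{-\alpha}v_{-\alpha}$ is a subgradient of $\Phi|_C$ there. By (17),
$$\Phi(y_\tau)-\Phi(y_{-\alpha})\ge-b_{-\alpha}\big(\tau+\alpha-D(-\alpha,\tau)\big).$$
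Combining the two bounds gives
$$D(-\alpha,\tau)\le\tau+\alpha\big(1-b_*/b_{-\alpha}\big)=\tau+o(\alpha)\qquad(\alpha\downarrow0).$$

Now take $\tau=\alpha/1000$. By (17),
$$D(-\alpha,\tau)\ge\tau^{2/3}\big(1-\cos(\tfrac12\alpha^{1/6})\big)=\frac{\alpha}{800}+o(\alpha).$$
Since $1/800>1/1000$, this is a contradiction. ∎

**Remark 2.** No finite set of points detects this obstruction. In any Hadamard space, take interior parameters $t_1<\dots<t_n$ of a path. By (6) and (7), the numbers $g_{t_i}(\gamma_{t_j})$ are finite, and they are negative when $j>i$. Following Afriat [12], choose $c_i$ and then $a_i>0$ sufficiently large, for $i=n,n-1,\dots,1$, so that $c_i+a_ig_{t_i}(\gamma_{t_j})\le c_j$ for all $i,j$. As in Step 3 of the proof of Theorem 2, the function $\Phi=\max_i(c_i+a_ig_{t_i})$ satisfies $\operatorname{prox}_{\Phi/a_i}x=\gamma_{t_i}$ for every $i$.
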